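# Threshold Group Testing with Arbitrary Thresholds: The Price of the Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential threshold group testing with $p$ positives among $n$ elements and adversarial answers between the thresholds $l<u$. The thresholds are not assumed to be constant. Let $g=u-l-1$. We show that the number of tests is governed by an explicit Poisson exponent $E=\Theta((g+1)^2/u)$. For $p\ge 2u$, a deterministic strategy that does not know $p$ achieves at most $g$ false positives and $2g$ false negatives with
$$C(1+E)^{3/2}e^E\,p\log(2n/p)+C^{g+1}\log n+(Cp/u)^{g+1}$$
tests, where $C$ is an absolute constant. Reducing the errors to $g$ on both sides costs a factor $(g+1)^{3(g+1)}$, in the last two terms only. For $p\ge4u$ and $n\ge120p$ all three displayed terms are necessary, even with randomization: the first up to a factor $O((1+E)^{5/2})$, the others up to the value of $C$. In particular, the coefficient of $p\log n$ stays bounded exactly if $g=O(\sqrt u)$. The computations are polynomial for fixed thresholds.

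## 1 Introduction

Threshold group testing was introduced by Damaschke [10]. A set $V$ of $n$ elements contains an unknown set $P$ of $p$ positives, and the other elements are negative. Integers $0\le l<u$ are given. A test of a pool $S\subseteq V$ must say Yes if $|S\cap P|\ge u$, and No if $|S\cap P|\le l$. Otherwise the answer is picked by an adversary who knows $P$ and the earlier tests. The seeker chooses each pool after seeing the previous answers. The gap is $g:=u-l-1$, and we write $w:=g+1$.

Call a set an *$(\alpha,\beta)$-estimate* if it contains at most $\alpha$ negatives and misses at most $\beta$ positives. The accuracy limit established in [10] is $(g,g)$. The main result of that paper (Theorem 4 and Corollary 1, for $p\ge u+g$) is a strategy with two phases, Distill and Compress. With $h:=\lceil u/(l+1)\rceil$ and any $\varepsilon>0$, it finds a $(g,\,g+(u-1)/\varepsilon)$-estimate by
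$$O\Big(\frac{e^uh^u}{l+1}\,h^{1/\varepsilon}\,p\,n^{u\varepsilon}+\frac{h^u}{u!}\,p^u\Big)$$
tests. The paper also sketches how to lower the exponents from $u$ to $g+1$. It voices the suspicion that $O(p\log n)$ tests would entail logarithmically many misclassifications.

Later work on the adversarial gap is mostly nonadaptive. For fixed thresholds and a known bound on $p$, Chen and Fu [6] need $O(p^{u+1}\log(n/p))$ tests, and Cheraghchi [7] needs $O(p^{g+2}\log p\log(n/p))$. Bui, Cheraghchi and Echizen [3] give bounds with explicit, exponential dependence on $u$, and note that the constant in [7] is of order $(8u)^u$. They also consider $(g,2g)$-estimates. Separating codes are used in [1], following work on guessing secrets [2,8], where the cost is exponential in the number of secrets. For sharp thresholds see [5,9,12], and for random answers in the gap see [4].

Here we ask how the cost of sequential search depends on the thresholds. With $0^0=1$ and $0\ln 0=0$, put
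$$\varphi(x,\mu):=x\ln\frac x\mu-x+\mu,\qquad \lambda:=\frac1e\Big(\frac{u^u}{l^l}\Big)^{1/w}.$$
As $\ln\lambda$ is the average of $\ln t$ over $[l,u]$, we have $l<\lambda<u$ and $\varphi(l,\lambda)=\varphi(u,\lambda)$. We denote this common value by $E$. Thus $e^{-E}$ is the Chernoff bound for a Poisson variable of mean $\lambda$ to be at most $l$, and also for it to be at least $u$. (The same number is the capacity of the Poisson channel with intensities in $[l,u]$, see [15]. We do not use this fact.) We show that one bit of information about $P$ costs about $e^E$ tests. For $l=0$ this is $e^{u/e}$, compared with the factor $(eu)^u$ in the bound above.

**Overview of the paper:** Section 2 provides a general rule for choosing tests, and Section 3 applies it to sets with few positives. In Section 4 we give a Distill phase that runs at the rate $e^E$, up to a polynomial in $1+E$. Section 5 adds a Compress phase and proves the main result, Theorem 2, for $p\ge2u$. The division into two phases and the use of an auxiliary set of positives are taken from [10], whereas the procedures are different. Section 6 proves the lower bounds, for $p\ge4u$ and $n\ge120p$.

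**Notational remarks:** The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O$, $\Omega$ and $\Theta$ are absolute from now on, and $\log$ is binary. We write $p(Y):=|P\cap Y|$. An estimate *of $Y$* is a subset $M\subseteq Y$ judged against $P\cap Y$, and its *errors* are the elements of $M\,\triangle\,(P\cap Y)$.

Let $F:=1+E$. We often use
$$\frac{w^2}{8u}\le E\le\frac{w^2}{2u},\qquad h=O(F),\qquad e^{O(F)}\le C^w. \tag{1}$$
The lower bound on $E$ follows from $\varphi(x,\lambda)=\int_\lambda^x\frac{x-t}{t}\,dt\ge\frac{(x-\lambda)^2}{2u}$ for $x\in\{l,u\}$. For the upper bound take $\mu=(l+u)/2$. Then $E\le\max\{\varphi(l,\mu),\varphi(u,\mu)\}$ and $\varphi(x,\mu)\le(x-\mu)^2/\mu$. Finally, $h>2$ implies $w>u/2$ and hence $h\le u\le32E$.

Let $\Lambda(x,N):=x\log(2+N/x)$, which increases in both arguments. For $x\ge1$, an $N$-set has $2^{O(\Lambda(x,N))}$ subsets of size at most $x$. Moreover, $\Lambda(ax,N)\le a\Lambda(x,N)$ for $a\ge1$, and $\sum_{i\ge0}\Lambda(x/2^i,N)=O(\Lambda(x,N))$.

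## 2 Refuting Hypotheses Along Chains

A *hypothesis* is a pair $(Q,Q^-)$ of disjoint sets. It claims that $Q$ consists of positives and $Q^-$ of negatives. A pool $S$ is *high* for it if $|S\cap Q|\ge u$, and *low* if $|S\setminus Q^-|\le l$. The hypothesis is *refuted* once a high pool says No or a low pool says Yes. Until then it is *alive*. True hypotheses stay alive forever. The *exact hypothesis $Q$ on $Y$* is $(Q,Y\setminus Q)$.

A *conflict* is a tuple of hypotheses. It is alive if all its members are. A chain of pools $S_1\subseteq S_2\subseteq\cdots$ *splits* a conflict if one of its pools is high for one member and low for another. Separating pairs of candidates is the standard approach to guessing secrets [2,8]. Working with chains spares us from knowing the right pool size.

**Lemma 1.** *Suppose that a random chain splits each of $N\ge 1$ given conflicts with probability at least $\gamma$. Then $1+(2/\gamma)\ln N$ deterministically chosen tests suffice to leave no conflict alive.*

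*Proof.* Some chain splits at least a fraction $\gamma$ of the alive conflicts. Assign to each of these the index of a splitting pool, let $t$ be a median of the indices, and test $S_t$. Supersets of high pools are high, so No destroys all conflicts with index at most $t$. Subsets of low pools are low, so Yes destroys those with index at least $t$. Hence every such test multiplies the number of alive conflicts by at most $1-\gamma/2$. ∎

We need lower bounds for binomial tails. Let $X$ be binomial with parameters $N$ and $0<q<1$. For an integer $0\le x\le N$ put
$$I:=x\ln\frac{x}{Nq}+(N-x)\ln\frac{N-x}{N-Nq}\ \le\ \frac{(x-Nq)^2}{Nq(1-q)}.$$
Zubkov and Serov [16] prove $\Pr[X\le x]\ge\Phi(\operatorname{sgn}(x-Nq)\sqrt{2I})$ for $0<x<N$, where $\Phi$ is the standard normal distribution function. For $x\in\{0,N\}$ we have $\Pr[X=x]=e^{-I}$. By symmetry and the usual normal tail estimate,
$$\min\{\Pr[X\le x],\ \Pr[X\ge x]\}\ \ge\ c\,e^{-I}/\sqrt{1+I}. \tag{2}$$

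**Lemma 2.** *Let $Q,Q'\subseteq Y$ with $|Q'|\le|Q|=m$, $m\ge2u$, and $|Q\setminus Q'|=D\ge w$. With probability at least*
$$c\Big(1+\frac{Cwm}{uD}\Big)^{-w},$$
*a uniformly random order of $Y$ has a prefix with at least $u$ elements of $Q$ and at most $l$ elements of $Q'$.*

*Proof.* Adding dummy elements to $Q'$ and $Y$ cannot raise the probability, so assume $|Q'|=m$. Put $\mu:=uD/m$.

*Case $\mu\ge12w$.* Generate the order by independent uniform labels in $[0,1]$. Let $z(t)$ count the elements of $Q\cap Q'$ with label at most $t$, and let $f(t):=z(t)+Dt$. Then $f$ increases from $0$ to $m$, its jumps have size 1, and $\mathbb E f(t)=mt$. Let $\tau$ be the first $t$ with $f(t)\ge(l+u)/2$. Markov's inequality, applied to $f(u/(8m))$ and to $m-f(7/8)$, shows that $u/(8m)\le\tau\le7/8$ with probability at least $1/2$.

Fix such labels on $Q\cap Q'$. The numbers $X,X'$ of labels at most $\tau$ in $Q\setminus Q'$ and $Q'\setminus Q$ are independent binomials with parameters $D,\tau$. It suffices that $X\ge u-z(\tau)$ and $X'\le l-z(\tau)$. Both targets are within $w/2+1\le3w/2$ of $D\tau$. They lie in $[0,D]$, since $D\tau$ and $D(1-\tau)$ are at least $\mu/8\ge3w/2$.

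As $D\tau(1-\tau)\ge\mu/64$, inequality (2) applies to both targets with $I\le144w^2/\mu$. The probability is therefore at least $c\exp(-Cw^2/\mu)$. This implies the claim, because $w/\mu$ is bounded.

*Case $\mu<12w$.* The first $u$ elements of $Q\cup Q'$ all belong to $Q$ with probability at least $(1+2D/m)^{-u}\ge e^{-24w}$. Condition on this event. It suffices that $w$ of these elements lie in $Q\setminus Q'$. Call such elements hits.

Examine $w$ successive runs of $\lfloor u/w\rfloor\ge u/(2w)$ positions, and put $y_i:=(D-i+1)u/(2wm)\le6$. If the first $i-1$ runs have exactly $i-1$ hits, the next run has a hit with probability at least $1-e^{-y_i}\ge y_i/7$. If they have more, the first $i$ runs have at least $i$ hits anyway. Since $D(D-1)\cdots(D-w+1)\ge(D/e)^w$, we get $w$ hits with probability at least $\prod_i(y_i/7)\ge(\mu/(14ew))^w$. ∎

## 3 The Case of Few Positives

In this section all chains consist of the prefixes of a random order. First we count approximately.

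**Lemma 3.** *Let $Y$ be any set and $a\ge u$ an integer.*

*(a) By $e^{O(F)}\Lambda(a,|Y|)$ tests we can establish one of the statements $p(Y)\ge a$ and $p(Y)<2a$.*

*(b) By $O(h\Lambda(a,|Y|))$ tests we can establish one of the statements $p(Y)\ge a$ and $p(Y)<4ha$.*

*Proof.* Let $m=2a$ in (a) and $m=4ha$ in (b). A conflict consists of a hypothesis $(Q,\emptyset)$, where $Q$ is an $m$-subset of $Y$, and an exact hypothesis $Q'$ on $Y$ with $|Q'|<a$. When no conflict is alive, all hypotheses of one kind are refuted. This proves $p(Y)<m$ or $p(Y)\ge a$, respectively.

In (a), Lemma 2 and (1) give the splitting probability $e^{-O(F)}$. In (b), the expected number of elements of $Q'$ among the first $2u$ elements of $Q\cup Q'$ is at most $2ua/m\le(l+1)/2$. So with probability at least $1/2$, at most $l$ of them are in $Q'$, and then at least $u$ are in $Q$. Now apply Lemma 1. ∎

**Lemma 4.** *Suppose that $2u\le p(Y)\le16u$, and that we have an estimate $M$ of $Y$ with at most $d$ errors, where $d\ge1$ is known. Then $O(\Lambda(d,|Y|))+C^w\log|Y|$ tests yield a family $\mathcal F$ of subsets of $Y$ such that $P\cap Y\in\mathcal F$, and $|Q\setminus Q'|\le g$ for all $Q,Q'\in\mathcal F$.*

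*Proof.* Let $D:=\max\{w,\lceil d/4\rceil\}$. Consider the exact hypotheses $Q$ on $Y$ with $2u\le|Q|\le16u$ and $|Q\triangle M|\le d$. Let the conflicts be the pairs with $|Q'|\le|Q|$ and $|Q\setminus Q'|\ge D$. By Lemmas 1 and 2, they are destroyed by $O(\Lambda(d,|Y|))(1+Cw/D)^w$ tests. Afterwards both set differences of any two alive hypotheses have fewer than $D$ elements.

If $D=w$, the alive hypotheses form $\mathcal F$. Otherwise replace $M$ with an alive hypothesis and $d$ with $2(D-1)<d/2$, and repeat.

In rounds with $d\ge w^2$ the factor $(1+Cw/D)^w$ is bounded, so these rounds cost $O(\Lambda(d,|Y|))$ in total. There are $O(\log 2w)$ other rounds, each costing at most $w^2C^w\log|Y|$. ∎

Every member of $\mathcal F$ is a $(g,g)$-estimate of $Y$, but the family tells us more. A *verdict* on a $w$-set $Z$ is one true statement, either "$Z$ contains a positive" ($+$) or "$Z$ contains a negative" ($-$). From $\mathcal F$ we obtain verdicts on all $w$-subsets $Z$ of $Y$. If some member contains $Z$, then every member meets $Z$, and the verdict is $+$. Otherwise it is $-$.

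## 4 Distilling at the Poisson Rate

A random pool of the best density is high for a given hypothesis with probability about $e^{-E}$, and low with about the same probability. It therefore splits a pair of disjoint hypotheses with probability only about $e^{-2E}$. To avoid this loss we use conflicts with about $e^E$ nearly disjoint members. We then get a short list of candidates rather than a single one, as in two-stage group testing [11].

Let $k:=u+w^2$. For any integer $K\ge k$, consider the binomial distribution with parameters $K,\lambda/K$. For $x\in\{l,u\}$, the inequality $\ln(1+y)\le y$ gives
$$I\le\varphi(x,\lambda)+\frac{(x-\lambda)^2}{K-\lambda}\le E+1 .$$
By (2), the probabilities of the values $\le l$ and of the values $\ge u$ both exceed $\pi:=c\,e^{-E}/\sqrt F$, for a fixed $c\le1/2$. Define
$$b:=\lceil512\ln(1/\pi)\rceil,\qquad K:=bk,\qquad K':=4hK,\qquad r:=\lceil8/\pi\rceil .$$
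Then $b=O(F)$, $h=O(r)$, $K'=O(F^3u)$, and $rb=O(F^{3/2}e^E)$.

**Lemma 5.** *If $p(Y)\ge K$, then $O(r\Lambda(K,|Y|))$ tests find a set $X\subseteq Y$ with $|X|\le2rK$ and $p(X)\ge k$.*

*Proof.* Fix a linear order of $Y$. Identify each $K$-subset $Q$ with the hypothesis that $Q$ consists of the first $K$ positives of $Y$. That is, $Q^-=\{y\in Y\setminus Q: y<\max Q\}$. Call a sequence of $K$-sets *scattered* if each member has fewer than $k$ elements in the union of its predecessors. The conflicts are the scattered sequences of length $2r$.

When no conflict is alive, we greedily build a maximal scattered sequence of alive hypotheses and let $X$ be its union. The sequence has fewer than $2r$ members. The true hypothesis cannot be appended, so $p(X)\ge k$. There are $2^{O(r\Lambda(K,|Y|))}$ conflicts. By Lemma 1 it remains to split each with constant probability.

Put each element of $Y$ into $S$ independently with probability $\lambda/K$. Our chain consists of the initial segments of $S$. Let $\mathcal A(Q)$ stand either for the event $|S\cap Q|\ge u$ throughout, or for the event $|S\cap Q|\le l$ throughout.

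*Small overlaps do little harm.* We use an entropy argument familiar from parallel repetition [14]. Let $O$ be a $k$-subset of $Q$. Call an outcome of $S\cap O$ *bad* if, conditioned on it, $\mathcal A(Q)$ has less than half its unconditional probability.

Divide $Q$ into $b$ sets of size $k$, one of them $O$. The law of $S\cap Q$ given $\mathcal A(Q)$ has relative entropy at most $\ln(1/\pi)$ with respect to the unconditional law. The latter is a product measure, so this relative entropy is at least the sum of those of the $b$ marginals. These are equal by symmetry, and hence each is at most $1/512$.

By Pinsker's inequality, conditioning on $\mathcal A(Q)$ changes the probability of a bad outcome by at most $1/32$. By Bayes' rule it at least halves this probability. Thus $\Pr[\text{bad}]\le1/16$.

*Some member satisfies the event.* Let $Q_1,\dots,Q_r$ be scattered. Choose a $k$-set $O_j\subseteq Q_j$ containing all elements that $Q_j$ shares with its predecessors. By Markov's inequality, more than $r/2$ of the outcomes $S\cap O_j$ are bad with probability at most $1/8$.

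Reveal $S$ on $O_1,\ Q_1\setminus O_1,\ O_2,\ Q_2\setminus O_2$, and so on. The elements of $Q_j\setminus O_j$ are still unrevealed when their turn comes. So whenever $S\cap O_j$ is not bad, $\mathcal A(Q_j)$ has conditional probability at least $\pi/2$. The probability that no $\mathcal A(Q_j)$ occurs is therefore at most $1/8+(1-\pi/2)^{r/2}<1/3$.

*Splitting a conflict.* Divide its members into the $r$ sets with the smallest maxima and the $r$ others. Both subsequences are scattered. With probability at least $1/3$, the first has a member $Q$ with $|S\cap Q|\ge u$ and the second has a member $Q'$ with $|S\cap Q'|\le l$. Since $\max Q\le\max Q'$, the pool $\{y\in S:y\le\max Q\}$ is high for $Q$ and low for $Q'$. ∎

We collect the extracted sets in a set $H$, initially empty. To *drain* a set $Y$, apply Lemma 3(b) with $a=K$. If it reports $p(Y)<K'$, stop. Otherwise move the set $X$ from Lemma 5 out of $Y$ into $H$, and repeat. The following procedure has a parameter $B$, a power of two.

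**Distill:**

(i) Divide $V$ into $B$ sets of size at most $\lceil n/B\rceil$, placed at the leaves of a complete binary tree. Drain each of them. Going upwards, drain at each inner node the union of what remains at its children. Let $R$ be what remains at the root.

(ii) Let $a$ be the smallest of the numbers $2u,4u,8u,\dots$ with $2a\ge K'$. Consider the exact hypotheses on $R$ of size below $2a$. Destroy all conflicts $(Q,Q')$ with $|Q'|\le|Q|$ and $|Q\setminus Q'|\ge a$. Move one alive hypothesis from $R$ to $H$, halve $a$, and repeat as long as $a\ge2u$.

**Theorem 1.** *Let $p\ge2u$. Without knowing $p$, we can find a set $H$ of size at most $e^{O(F)}p$ that misses fewer than $2u$ positives, by*
$$O\big(F^{3/2}e^E\Lambda(p,n)\big)+e^{O(F)}\big(p+\Lambda(u,n)\big)$$
*tests.*

*Proof.* Step (i) performs at most $p/k$ extractions, so it puts at most $2rbp$ elements into $H$. It ends with $p(R)<K'$.

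Each round of (ii) starts with $p(R)<2a$, and any surviving hypothesis misses fewer than $a$ positives of $R$. Hence (ii) ends with $p(R)<2u$, having added $O(K')$ elements to $H$. Lemma 2 applies with $D\ge m/2$, so (ii) costs $e^{O(F)}\Lambda(K',n)=e^{O(F)}\Lambda(u,n)$ tests. All this holds for every $B$.

Now consider the cost of (i). One draining step at height $i$ takes $O\big(rK(i+\log(2+n/(BK)))\big)$ tests. The leaves need at most $B+p/k$ steps together, and each inner node needs at most $1+2K'/k$. If $BK'\ge p$, summing over the $B/2^i$ nodes at each height gives at most $C\,rb\,\Lambda(BK',4hn)$ tests.

We try $B=1,2,4,\dots$, starting afresh whenever step (i) exceeds this budget. The last run has $BK'\le\max\{2p,K'\}$, and the budgets sum to a constant times the last one. The bound follows from $\Lambda(x,4hn)\le\Lambda(x,n)+x\log(4h)$. ∎

## 5 Compressing by Merging

Two inequalities absorb minor terms. For $p\ge2u$,
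$$e^{O(F)}\big(p+\Lambda(u,n)\big)\le O(\Lambda(p,n))+C^w(\log n+p/u). \tag{3}$$
Indeed, if $u\ge w^2$ then $F=O(1)$. Otherwise $p\le w^2p/u$ and $\Lambda(u,n)=O(w^2\log n)$, and we use (1). Next, for $x\ge1$ and $1\le G\le Cw^3$,
$$G^wx^{w-1}\log(2u)\le(2Gx)^w+O(u). \tag{4}$$
With $t=\log(2u)$, this is clear if $t\le2^wx$. Otherwise $x<t$ and $w<\log t$, so the left side is at most $(Ct^4)^{\log t}=O(u)$.

At the very beginning we apply Lemma 3(a) to $V$ with $a=5u$. If it reports $p<10u$, Lemma 4 with $M=\emptyset$ yields a $(g,g)$-estimate by $O(\Lambda(u,n))+C^w\log n$ further tests, and we are done. So assume $p\ge5u$, and run Distill. Then $p(H)\ge3u$, and $R=V\setminus H$ has fewer than $2u$ positives.

Next we prepare an auxiliary set. Divide $H$ into $N=\lceil|H|/u\rceil\le e^{O(F)}p/u$ *blocks* of size at most $u$. Let $H_j$ be the union of the first $j$ blocks. Binary search, using Lemma 3(a) with $a=3u$, finds $j$ with $p(H_{j-1})<6u$ and $p(H_j)\ge3u$. Thus $p(H_j)<7u$, and Lemma 4 gives a $(g,g)$-estimate $A$ of $H_j$. It satisfies
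$$p(A)\ge2u,\qquad|A|\le8u,\qquad|A\setminus P|\le g.$$
The cost is at most $e^{O(F)}u\log^2(2+N)+C^w\log n\le e^{O(F)}p+C^w\log n$.

From now on Lemma 4 is available for every $Y$ with $p(Y)\le8u$. We apply it to $Y\cup A$, adding $A\setminus Y$ to the given estimate, which creates at most $g$ more errors. Restricting the resulting family to $Y$ gives a $(g,g)$-estimate of $Y$ and verdicts on all $w$-subsets of $Y$. We call this *solving* $Y$.

**Lemma 6.** *Let $M$ be an estimate of a set $Y$ with at most $8g$ errors, and let $x:=1+p(Y)/u$.*

*(a) We can solve $Y\setminus M$ by $C^w\log(|Y|+8u)$ tests.*

*(b) We can obtain verdicts on all $w$-subsets of $M$ by $(Cx)^w+C^wx^{w-1}\log(2u)$ tests.*

*Proof.* For (a), start from the empty estimate of $Y\setminus M$, which has at most $8g$ errors.

For (b), divide $M$ into *groups* of size $\lfloor u/w\rfloor$, one of which may be smaller. Since $|M|\le p(Y)+8g$, there are at most $17wx$ groups. It suffices to obtain verdicts inside every union $U$ of at most $w$ groups. There are at most $(Cx)^w$ such unions, and each has $|U|\le u$.

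We mark some groups, beginning with the smaller group if there is one. Whenever fewer than $2w$ unmarked groups remain, we mark them all. Go through the unions $U$, skipping those that contain a marked group. Extend $U$ to a $u$-set $S$ lying within $2w$ unmarked groups, and test $S$.

If the answer is Yes, $S$ has at most $g$ negatives, so all $w$-subsets of $U$ get the verdict $+$. If it is No, $S$ contains a negative, and we mark these $2w$ groups. Each No is due to a different negative of $M$. Hence at most $16gw+2w\le16w^2$ groups are ever marked.

Every union still lacking verdicts contains a marked group, so there are at most $C^wx^{w-1}$ of them. We solve each such $U$, starting from the estimate $U$, by $C^w\log(2u)$ tests. ∎

**Lemma 7.** *An estimate of $Y$ with at most $6g$ errors can be turned into a $(g,2g)$-estimate of $Y$ by*
$$O(u)+(Cx)^w+C^w\log(2+|Y|/u)$$
*tests, where $x=1+p(Y)/u$.*

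*Proof.* Let $M$ be the given estimate. Add to it a $(g,g)$-estimate of $Y\setminus M$, found by Lemma 6(a). The resulting set $M_1$ misses at most $g$ positives and contains at most $7g$ negatives. Obtain one verdict on each $w$-subset of $M_1$ by Lemma 6(b).

By deleting at most $7g$ elements from $M_1$, find a set $M_2$ such that all $w$-subsets of $M_2$ have verdict $+$, and all $w$-subsets of $M_1\setminus M_2$ have verdict $-$. Such a set exists, since $P\cap M_1$ qualifies. Any such $M_2$ has at most $g$ negatives and misses at most $g$ positives of $M_1$. The test bound follows from (4). ∎

**Compress:**

(i) Solve every block of $H$, and solve $R$, starting from empty estimates. If $g=0$, output the union of the results.

(ii) Otherwise merge the blocks in rounds. In each round pair up the current sets, possibly leaving one over. Unite the sets in each pair, unite their estimates, and apply Lemma 7.

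(iii) When only $H$ remains, merge it with $R$ in the same way.

Two $(g,2g)$-estimates have at most $6g$ errors together, so Lemma 7 always applies. We can now state the main result.

**Theorem 2.** *There is an absolute constant $C$ such that, for all thresholds $l<u$ and all $p\ge2u$, a deterministic strategy that does not know $p$ finds*

*(a) a $(g,2g)$-estimate by at most*
$$C(1+E)^{3/2}e^E\,p\log(2n/p)+C^w\big(\log n+(p/u)^w\big)\ \text{ tests,}$$

*(b) a $(g,g)$-estimate by at most*
$$C(1+E)^{3/2}e^E\,p\log(2n/p)+(Cw^3)^w\big(\log n+(p/u)^w\big)\ \text{ tests.}$$

*For fixed thresholds, the computation time is polynomial in $n$.*

*Proof.* (a) By Theorem 1 and (3), everything before Compress fits the bound. By (4), solving the blocks costs $O(Nu)+C^wN$ tests. Solving $R$ costs $O(\Lambda(u,n))+C^w\log n$. Since $N\le e^{O(F)}p/u$, both amounts fit by (1) and (3).

In step (ii) we have $w\ge2$. Round $i\le\lceil\log N\rceil$ produces at most $2N/2^i$ sets, each of size at most $2^iu$. So the first and third terms of Lemma 7 again sum to $O(Nu)+C^wN$.

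For the middle term put $y:=p/u$. In round $i$, the values $x$ sum to at most $2N$, and each is at most $\min\{2^{i+1},2y\}$. Only $O(F)$ rounds have $2^i>y$, and the earlier rounds contribute a geometric series. The total is therefore at most
$$C^w\cdot2N\sum_i\min\{2^{i+1},2y\}^{w-1}\le C^w\cdot2N\cdot O(F)\,(2y)^{w-1}.$$
By (1) this is at most $(Cy)^w$, with a larger $C$. Step (iii) fits directly by Lemma 7.

(b) Let $g>0$. We explore a search tree of depth $3g$ whose root is the estimate from (a). Each child will differ from its parent in one element, so every node $M$ has at most $6g$ errors.

At node $M$, use Lemma 6 to obtain verdicts on all $w$-subsets of $M$ and of $V\setminus M$. If the former are all $+$ and the latter all $-$, then $M$ is a $(g,g)$-estimate, and we stop. Otherwise we have a $w$-set $Z$ that contains an error of $M$. The children of $M$ are the sets $M\triangle\{z\}$ for $z\in Z$.

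Some path corrects an error in every step. It leads to a stop at the latest when it reaches $P$, which happens within depth $3g$. The tree has at most $2w^{3g}$ nodes, so Lemma 6 and (4) give the bound.

Finally, let the thresholds be fixed. Every conflict is described by boundedly many elements, so all conflicts can be listed in polynomial time. The splitting events we analyzed depend only on the relative order, or the membership in $S$, of these elements. Hence the method of conditional expectations finds the chains for Lemma 1 in polynomial time. The density $\lambda/K$ may be replaced with a nearby rational, since we only used that both tails exceed $\pi$. The remaining searches have polynomial size. ∎

We remark that $p\ge u$ is enough if one accepts $2^{O(u)}\log n$ further tests. Only the case $p<10u$ changes. Take as conflicts all pairs of exact hypotheses on $V$ with sizes in $[u,10u)$ and $|Q\setminus Q'|\ge w$. Choose $w$ elements of $Q\setminus Q'$ and $l$ further elements of $Q$. They come first in a random order of $Q\cup Q'$ with probability at least $2^{-20u}$, and Lemma 1 applies. For fixed thresholds we thus cover the whole range of $p$ considered in [10].

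## 6 Wide Gaps Are Expensive

Our adversary maintains a product distribution as a forecast of $P$. He gives the answer that the forecast suggests, unless the rules forbid it. In that case he corrects the forecast by a multiplicative update, as in mistake-driven learning [13]. The seeker learns only from these rare events.

**Lemma 8.** *Let $1\le m\le p$ and $N\ge120$ be integers with $p-m+mN\le n$. Let $\eta=E$ or $\eta=w^2/(2m)$. Suppose that a randomized strategy makes at most $T$ tests and finds an $(m/2,m/2)$-estimate with probability at least $1/2$, for every $p$-set $P$ and every adversary. Then*
$$T\ge e^{\eta-1}\Big(\frac{m\ln N}{4(1+\eta)}-\ln2\Big).$$

*Proof.* Fix $p-m$ positives, and $m$ disjoint blocks of $N$ other elements. Each block contains exactly one positive. A *product distribution* chooses these $m$ positives independently. Let $\nu_0$ be the uniform one, and draw $P$ from it.

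Given a product distribution $\nu$ and a pool $S$, let $X=|S\cap P|$ and $\mu=\mathbb E_\nu X$. We define a *default answer* and a function $f\ge0$ of $X$ with two properties: $f\ge1$ whenever the default answer is forbidden, and $\mathbb E_\nu f\le e^{-\eta}$.

* Let $\eta=E$. If $\mu\le\lambda$, the default is No and $f=(u/\lambda)^{X-u}$. Otherwise it is Yes and $f=(l/\lambda)^{X-l}$, which for $l=0$ is the indicator of $X=0$. As $X$ is a sum of independent indicators, $\mathbb E_\nu z^X\le e^{\mu(z-1)}$ for $z\ge0$. So $\mathbb E_\nu f$ is at most $e^{-\varphi(u,\lambda)}$ or $e^{-\varphi(l,\lambda)}$, respectively.
* Let $\eta=w^2/(2m)$, and put $\theta=2w/m$. If $\mu\le(l+u)/2$, the default is No and $f=e^{\theta(X-u)}$. Otherwise it is Yes and $f=e^{\theta(l-X)}$. Hoeffding's lemma gives $\mathbb E_\nu f\le e^{-\theta w/2+m\theta^2/8}=e^{-\eta}$.

The adversary starts with $\nu=\nu_0$ and gives the default answer whenever it is allowed. Otherwise we speak of a *surprise*. He then gives the other answer and replaces $\nu$ with $f\nu/\mathbb E_\nu f$. This is again a product distribution, since $f$ factors over the blocks. Each surprise multiplies the mass of the true $P$ by at least $e^\eta$.

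Fix the seeker's coins so that the success probability under $\nu_0$ is at least $1/2$. The set $J\subseteq\{1,\dots,T\}$ of surprise times now determines the entire run, including the output and the final distribution. The final distribution has total mass 1. Hence the sets $P$ that produce $J$ have $\nu_0$-mass at most $e^{-\eta|J|}$.

Moreover, any fixed output succeeds with $\nu_0$-probability at most $\delta:=N^{-m/4}$. To succeed, it must have at most $2m$ elements in the blocks and contain at least $m/2$ of the hidden positives. The expected number it contains is then at most $2m/N$, and Chernoff's bound gives $(4e/N)^{m/2}\le\delta$.

With $s:=1/(1+\eta)$ we conclude
$$\frac12\le\sum_J\min\{\delta,e^{-\eta|J|}\}\le\delta^s\big(1+e^{-(1-s)\eta}\big)^T\le\delta^s\exp\big(Te^{1-\eta}\big).$$
Taking logarithms proves the claim. ∎

**Theorem 3.** *Let $p\ge4u$ and $n\ge120p$. Suppose that a strategy, which may be randomized and may know $p$, makes at most $T$ tests and finds a $(2g,2g)$-estimate with probability at least $1/2$, for every $p$-set $P$ and every adversary. Then*
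$$T=\Omega\Big(\frac{e^E}{1+E}\,p\log\frac np+e^{w/9}\log n+\Big(\frac{p}{48u}\Big)^w\Big).$$
*The first term is needed even for a $(p/2,p/2)$-estimate.*

*Proof.* We use Lemma 8 twice. Both times $m/(1+\eta)\ge2$, so the term $\ln2$ costs at most a factor 2.

The choice $m=p$, $N=\lfloor n/p\rfloor$, $\eta=E$ gives the first term. The choice $m=4w$, $N=\lfloor(n-p)/m\rfloor+1$, $\eta=w/8$ gives $T=\Omega(e^{w/8}\log N)$. Here $N\ge\max\{120,n/(8w)\}$, so $\log n=O(\log(2w)\log N)$, and the second term follows.

For the third term we may assume $p\ge48u$, since $T\ge1$. Fix a set $M$ of size $p+4w$, and let $P=M\setminus Z$ for a uniformly random $4w$-subset $Z$ of $M$. The default answer is Yes if $|S\cap M|\ge u$, and No otherwise. The adversary gives it whenever it is allowed.

A default No is always allowed. A default Yes is forbidden only if a fixed $u$-subset of $S\cap M$ contains $w$ elements of $Z$. This has probability at most $\binom{4w}{w}(u/p)^w\le(4eu/p)^w$.

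Fix the seeker's coins as before, and let $P'$ be the output of the run with only default answers. If $P'$ is a $(2g,2g)$-estimate, then $M\setminus P'$ has at most $6w$ elements, at least $2w$ of them in $Z$. By Markov's inequality this has probability at most $12w/p\le1/4$. So the actual run must leave the default run with probability at least $1/4$. Hence $T(4eu/p)^w\ge1/4$. ∎

Let $T(n,p)$ be the optimal worst-case number of tests for finding a $(g,g)$-estimate deterministically, and put
$$\kappa(l,u):=\limsup_{p\to\infty}\ \limsup_{n\to\infty}\ \frac{T(n,p)}{p\log n}.$$
Theorems 2 and 3, together with (1), give the following.

**Corollary 1.** *For all $l<u$,*
$$\frac{c\,e^E}{1+E}\le\kappa(l,u)\le C(1+E)^{3/2}e^E.$$
*In particular, $\ln\kappa(0,u)=u/e+O(\log 2u)$. Moreover, $\kappa$ is bounded on a family of threshold pairs if and only if $g=O(\sqrt u)$ on that family.* ∎

Three questions remain open. We have not determined the power of $1+E$ in Corollary 1. We do not know whether a factor $w^{\Theta(w)}$, as in Theorem 2(b), is needed to pass from $2g$ to $g$ missed positives. Finally, the degree of our polynomial time bound grows with the thresholds, and it would be interesting to reach the rate $e^E$ with a uniformly polynomial amount of computation per test.
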